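# Robust Assortment Optimization from Shifted Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline assortment learning under the multinomial logit (MNL) model is known to need only *item-wise coverage*: every item of the optimal assortment must be displayed often enough. The robust version of this result lets future customers deviate from the model, but requires past customers to follow it exactly. We determine the data requirement when each past customer may deviate by $\varepsilon$ in Kullback–Leibler divergence.

Item-wise coverage then no longer suffices. For bounded total attraction and **every** collection of logged assortments, the large-sample minimax loss is of order $\min\{1,\sqrt{\varepsilon\tau}\}$, where $\tau$ is the fractional number of logged assortments needed to cover the optimal one. A linear program extends this to finite samples and reduces to item-wise coverage at $\varepsilon=0$. Up to a logarithmic factor, the lower bound persists when all customers come from one stable mixed logit population.

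We attain the rate in polynomial time when there is no capacity constraint or when logged assortments are repeated. In general, under the planted dense subhypergraph conjecture, every efficient algorithm suffers constant loss on some logs where an inefficient one has arbitrarily small loss.

## 1 Introduction

A seller who learns from past transactions has usually never displayed the best assortment, and relies on a choice model to predict its revenue. Han et al. (2025) showed that under MNL it is enough for each item of that assortment to appear often in the log, in any company. Lu et al. (2026) extended this to a robust objective, in which future choice probabilities may lie anywhere in a Kullback–Leibler (KL) ball around a nominal MNL model.

The ball is there because preferences move with unobserved conditions, and because MNL is only an approximation. Both reasons apply equally to the past. Yet the existing guarantees assume that every logged choice is drawn from the nominal model itself. This assumption matters. Item-wise learning assembles an assortment from pieces measured in different displays, and the errors in those pieces can add up. We therefore ask:

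> *Which logs allow a near-optimal robust assortment to be learned when the logged customers are themselves shifted, and when can it be found efficiently?*

The answer depends on how many pieces are needed. Suppose the optimal assortment can be fractionally covered by $\tau$ logged assortments, and no fewer. Then the error $\sqrt\varepsilon$ of a single display is amplified by $\sqrt\tau$. Two logs with identical item counts can have $\tau=1$ and $\tau=K$, where $K$ is the capacity.

### 1.1 Contributions

**The data requirement.** We introduce a coverage index $\Gamma$, the value of a linear program that trades sampling error against shift. A pessimistic algorithm has loss of order $\sqrt\Gamma$ at the optimal assortment (Theorem 5.1). The dual program gives a lower bound for each individual log (Theorem 5.3), whereas earlier lower bounds use a specially constructed log. We also find the minimax rate when only item-wise coverage is assumed (Theorem 5.4).

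**Stable rational customers.** One might suspect that the lower bound requires preferences that change from one display to the next. Theorem 5.5 shows that a single mixed logit population, close to MNL on every assortment, produces the same loss up to a factor $\log n$, where $n$ is the sample size.

**Computation.** Without a capacity constraint our algorithm is efficient. With one, we prove a rounding result that preserves the objective and loses only a constant factor in coverage. It gives an efficient, rate-optimal algorithm for logs with repeated assortments (Theorem 5.2). Without repetition, we prove a conditional gap between what is statistically possible and what is efficiently computable (Theorem 5.7).

| Source | Setting | Upper bound | Lower bound | Efficient? |
|---|---|---|---|---|
| Han et al.; Lu et al. | No shift in the log | $\widetilde O(K/\sqrt{n_{\min}})$ | Matching, one log | Yes |
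| This paper | Shift, no capacity | $\widetilde O(\sqrt{\Gamma_1})$ | $\Omega(\sqrt{\Gamma_1})$, every log | Yes |
| This paper | Shift, repeated assortments | $O(\sqrt{\varepsilon\tau})$ | $\Omega(\sqrt{\varepsilon\tau})$, every log | Yes |
| This paper | Shift, general | $\widetilde O(\sqrt{\Gamma_K})$ | $\Omega(\sqrt{\Gamma_1})$, every log | No, conditionally |

*Table 1. Coverage quantities are evaluated at the optimal assortment and defined in Section 2.3. The first row bounds each item's attraction by a constant. The other rows bound the total attraction of a display by a constant.*

### 1.2 Related Works

**Offline and robust assortment optimization.** The robust objective is due to Jin et al. (2022), and the learning problem to Lu et al. (2026). Our estimator builds on rank-breaking (Saha and Gaillard, 2024; Han et al., 2025) and on double pessimism (Blanchet et al., 2023). Zhang et al. (2026) treat contextual MNL. Dong et al. (2025) allow general choice models but require the optimal assortment itself to be logged. These learning guarantees all assume a correctly specified model for the log. Farias et al. (2013) and Sturt (2025) instead optimize against all ranking models consistent with the data.

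**Misspecification.** Chen et al. (2019) study online MNL learning with outlier customers. Lattimore et al. (2020) study error amplification in misspecified linear bandits, and Amortila et al. (2024) study it under covariate shift. Balancing worst-case bias against variance through weights, and certifying optimality by duality, goes back to Sacks and Ylvisaker (1978) and Donoho (1994).

**Tools.** Our rounding combines pipage rounding (Ageev and Sviridenko, 2004) with the two-solution Lagrangian device of Jain and Vazirani (2001). Theorem 5.5 uses moment matching through polynomial duality (Lepski et al., 1999). Related indistinguishability arguments appear in Balkanski et al. (2017) for coverage functions and in Chierichetti et al. (2024) for random utility models.

### 1.3 Notations

Write $[N]=\{1,\dots,N\}$, $S_+=S\cup\{0\}$, and $a(S)=\sum_{i\in S}a_i$ for a vector $a$. The Hellinger distance $h$ is given by $h^2(P,Q)=\sum_i(\sqrt{P(i)}-\sqrt{Q(i)})^2$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

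## 2 Preliminaries

### 2.1 Problem Setups

There are $N$ items with known revenues $r_i\in[0,1]$, and a no-purchase option $0$ with $r_0=0$. An assortment is a set of at most $K$ items, where $2\le K\le N$. The nominal model has unknown attractions $v_i\ge0$, with $v_0=1$, and
$$\mathbb P_v(i|S)=\frac{v_i}{1+v(S)},\qquad i\in S_+ .$$

For a radius $\rho\ge0$, the robust revenue $R_\rho(S;v)$ is the infimum of $\mathbb E_{i\sim Q}[r_i]$ over all $Q$ with $D_{\rm KL}(Q\|\mathbb P_v(\cdot|S))\le\rho$. Its dual form (Hu and Hong, 2013; Lu et al., 2026) is
$$R_\rho(S;v)=\sup_{\eta>0}H(S,\eta),\qquad H(S,\eta)=-\eta\log\mathbb E_{i\sim\mathbb P_v(\cdot|S)}\big[e^{-r_i/\eta}\big]-\eta\rho. \tag{1}$$
Let $S^\star$ be a maximizer of $R_\rho(\cdot;v)$, and let $\mathrm{SubOpt}(S)=R_\rho(S^\star;v)-R_\rho(S;v)$.

Setting $b=e^{-\rho-\theta/\eta}$ and rearranging gives
$$H(S,\eta)\ge\theta\iff\sum_{i\in S}v_i\big(b-e^{-r_i/\eta}\big)\ge1-b. \tag{2}$$
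In particular, when $K=N$ we can take $S^\star$ to be *revenue-ordered*, that is, of the form $\{i:r_i\ge x\}$. We do so throughout.

### 2.2 Shifted Observational Data

The log consists of fixed assortments $S_1,\dots,S_n$ and independent choices $i_k\sim Q_k$. The laws $Q_k$ are unknown and satisfy
$$D_{\rm KL}\big(Q_k\,\|\,\mathbb P_v(\cdot|S_k)\big)\le\varepsilon,\qquad k\in[n]. \tag{3}$$
The seller knows $\varepsilon$, just as she knows $\rho$. The case $\varepsilon=0$ is the constant-radius model of Lu et al. (2026).

Condition (3) allows a misspecified model and drifting preferences. It also allows hidden market conditions that drive both displays and choices, since we may condition on them.

Throughout, $V$ is an upper bound on $\max_k(1+v(S_k))$. If all $v_i\le v_{\max}$, one may take $V=1+Kv_{\max}$.

### 2.3 Fractional Covers and the Coverage Index

A *cover* of $S$ is a vector $\lambda\in[0,\infty)^n$ with $\sum_{k:\,i\in S_k}\lambda_k\ge1$ for every $i\in S$.

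**Definition 2.1.** For $\Lambda>0$, the *fractional cover number* and the *coverage index* of $S$ are
$$\tau(S)=\min_\lambda\|\lambda\|_1,\qquad\Gamma_\Lambda(S)=\min_\lambda\big\{\Lambda\|\lambda\|_\infty+\varepsilon\|\lambda\|_1\big\}.$$
Both minima run over covers of $S$, and are infinite if there is none.

Both quantities are monotone in $S$. Suppose the least displayed item of $S$ appears $n_{\min}\ge1$ times. Then
$$\max\Big\{\frac\Lambda{n_{\min}},\ \varepsilon\tau(S)\Big\}\le\Gamma_\Lambda(S)\le\frac\Lambda{n_{\min}}+\varepsilon\min\Big\{\frac n{n_{\min}},K\Big\}. \tag{4}$$
For the upper bound, select $n_{\min}$ records for each item and give every selected record weight $1/n_{\min}$. At $\varepsilon=0$ the index is exactly $\Lambda/n_{\min}$, which is item-wise coverage.

If every logged assortment occurs at least $m$ times, spreading an optimal cover evenly over the repetitions gives $\Gamma_\Lambda(S)\le\varepsilon\tau(S)+\Lambda/m$. Thus $\varepsilon\tau(S)$ is the part of the index that repetition cannot remove.

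**Example 2.2 (Near copies and fragments).** Let $|S|=K$. If the log consists of the $K$ sets obtained by removing one item from $S$, then $\tau(S)=K/(K-1)$, although $S$ is never displayed. If every logged set contains at most $s$ items of $S$, then $\tau(S)\ge K/s$, however large the item counts are.

**Example 2.3 (The shift cannot be ignored).** Take $\rho=0$, unit revenues, and two blocks $U_1,U_2$ of $K$ items each. The log displays $U_1$ as a whole and the items of $U_2$ one at a time. Let $\gamma=\min\{1/2,\sqrt{\varepsilon K/8}\}$. Nominal attractions are $1/K$ on $U_1$ and $(1-\gamma)/K$ on $U_2$. Logged customers act as if the latter were $(1+\gamma)/K$, which satisfies (3) by Lemma E.3.

The data are exactly those of an unshifted MNL model in which $U_2$ is optimal. So every method that is consistent without shift eventually returns $U_2$ and loses at least $\gamma/4$, even though $\tau(S^\star)=1$. A bound on $\varepsilon$ is therefore a necessary input.

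## 3 Planning under a Coverage Budget with Known Nominal Model

Pessimism now asks for a profitable assortment among those that are cheap to cover. Unlike item-wise coverage, this constraint couples the items. Given sets $A_1,\dots,A_M$ with costs $c_j>0$, define
$$\tau_c(S)=\min\Big\{\sum_jc_j\lambda_j:\ \lambda\ge0,\ \sum_{j:\,i\in A_j}\lambda_j\ge1\ \text{ for all }i\in S\Big\}.$$

**Proposition 3.1 (Rounding without loss in value).** Given $a\in\mathbb R^N$ and $\beta,\iota>0$, one can find an assortment $S'$ with $\tau_c(S')\le16\beta$ such that
$$a(S')\ge a(S)-\iota\quad\text{for every assortment $S$ with }\tau_c(S)\le\beta .$$
The algorithm is deterministic and runs in time polynomial in the input size and $\log(1/\iota)$.

**Proposition 3.2 (Robust planning).** Given $v$, $\rho$, $\beta>0$ and $\alpha\in(0,1)$, one can find an assortment $S'$ with $\tau_c(S')\le16\beta$ such that
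$$R_\rho(S';v)\ge R_\rho(S;v)-4\alpha\quad\text{for every assortment $S$ with }\tau_c(S)\le\beta .$$
The running time is polynomial in the input size and $1/\alpha$.

*Proofs.* See Appendix A. ∎

A constant-factor loss in revenue would destroy any learning guarantee. These results put the constant factor on the budget, where it changes only the constant in the rate.

## 4 Learning a Robust Assortment from Shifted Data

### 4.1 Algorithm Design: Arbitrary Logs

Pooling all records is no longer optimal, because each record brings bias as well as information. Algorithm 1 evaluates each candidate using its own optimal cover as weights. The weights depend on the displayed assortments but not on the choices.

> **Algorithm 1: Cover-Weighted Rank-Breaking**
>
> **Inputs:** the log, $\varepsilon$, $\rho$, $\delta\in(0,1)$, and a family $\mathcal F$ of nonempty assortments.
>
> 1. Set $\Lambda=\log(4K|\mathcal F|/\delta)$.
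> 2. For each $S\in\mathcal F$, take a cover $\lambda$ attaining $\Gamma_\Lambda(S)$. For $i\in S$, set
> $$X_i=\sum_k\lambda_k\mathbf 1\{i_k=i\},\qquad Y_i=\sum_k\lambda_k\mathbf 1\{i\in S_k,\ i_k=0\},\qquad\widehat v^S_i=X_i/Y_i .$$
> 3. Set $\mathrm{LCB}(S)=R_\rho(S;\widehat v^S)-15\sqrt{\Gamma_\Lambda(S)/\min_{i\in S}Y_i}$. If $S$ has no cover or some $Y_i=0$, set $\mathrm{LCB}(S)=-\infty$.
>
> **Output:** a maximizer $\widehat S$ of $\mathrm{LCB}$ over $\mathcal F$.

### 4.2 Algorithm Design: Repeated Assortments

Let $A_1,\dots,A_M$ be the distinct logged assortments. Suppose $A_j$ is displayed $m_j$ times, with empirical choice distribution $\widehat P_j$. Define
$$\ell=\log\frac{2(K+1)M}\delta,\qquad c_j=\varepsilon+\frac{(K+1)\ell}{m_j}.$$
Algorithm 2 avoids enumerating candidates by fitting one model to all displays simultaneously.

> **Algorithm 2: Fit and Round**
>
> **Inputs:** the log, $\varepsilon$, $\rho$, $\delta\in(0,1)$, and $V$.
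>
> 1. Find $\widehat v\ge0$ with $1+\widehat v(A_j)\le V$ and $h\big(\widehat P_j,\mathbb P_{\widehat v}(\cdot|A_j)\big)\le2\sqrt{c_j}$ for all $j$.
> 2. For each $\beta=2^l/n$ with $0\le l\le\lceil\log_2n\rceil$, obtain a candidate from Proposition 3.2, using $\widehat v$ and $\alpha=1/(2\sqrt n)$.
>
> **Output:** the candidate $\widehat S$ maximizing $R_\rho(S;\widehat v)-25\sqrt{V\tau_c(S)}$.

## 5 Theoretical Analysis

### 5.1 Suboptimality Upper Bounds

**Theorem 5.1 (Suboptimality of Algorithm 1).** For all $\varepsilon,\rho\ge0$, with probability at least $1-\delta$,
$$R_\rho(S;v)-R_\rho(\widehat S;v)\le32\sqrt{V\,\Gamma_\Lambda(S)}\qquad\text{for every }S\in\mathcal F .$$

*Proof.* See Appendix B.1. ∎

We note three consequences.

*First,* only $S^\star$ needs to be covered, and the algorithm does not need to know $V$.

*Second,* if $\mathcal F$ contains all nonempty assortments, then $\Lambda=O(K\log N+\log(1/\delta))$. At $\varepsilon=0$ and $V=1+Kv_{\max}$, this recovers the general-revenue rate $\widetilde O(K/\sqrt{n_{\min}})$ of Lu et al. (2026), without their burn-in condition.

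*Third,* if $K=N$, we can let $\mathcal F$ be the at most $N$ revenue-ordered sets. The algorithm then runs in polynomial time. Since $\Gamma_\Lambda\le\Lambda\Gamma_1$, its loss is $O\big(\sqrt{V\,\Gamma_1(S^\star)\log(N/\delta)}\big)$.

**Theorem 5.2 (Suboptimality of Algorithm 2).** Algorithm 2 can be implemented in polynomial time. With probability at least $1-\delta$,
$$R_\rho(S;v)-R_\rho(\widehat S;v)\le170\sqrt{V\tau_c(S)}\qquad\text{for every assortment }S .$$
In particular, if $m_j\ge(K+1)\ell/\varepsilon$ for all $j$, then $\mathrm{SubOpt}(\widehat S)\le241\sqrt{V\varepsilon\,\tau(S^\star)}$.

*Proof.* See Appendix B.2. ∎

### 5.2 Minimax Lower Bounds

In this subsection $\rho\in[0,1]$. An *instance* consists of $r$, $v$, and laws $Q_k$ satisfying (3). Algorithms may be randomized and computationally unbounded.

**Theorem 5.3 (Lower bound for every log).** There are absolute constants $c>0$ and $V_0\ge6$ with the following property. Fix any $S_1,\dots,S_n$, any $\varepsilon\ge0$, and any assortment $S$ with $|S|\ge2$. There are two instances with the same revenues, each with $1+v([N])\le V_0$ and a revenue-ordered optimum $S^\star\subseteq S$, such that every algorithm has
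$$\mathrm{SubOpt}(\widehat S)\ge c\min\big\{1,\sqrt{\Gamma_1(S)}\big\}\ge c\min\big\{1,\sqrt{\varepsilon\tau(S)}\big\}$$
with probability at least $3/8$ on one of them.

*Proof.* See Appendix C.2. ∎

For constant $V\ge V_0$, this determines the minimax loss log by log in two regimes:

- With sufficiently repeated assortments, it is $\Theta(\min\{1,\sqrt{\varepsilon\tau}\})$, with no logarithmic gap.
- Without a capacity constraint, it is $\min\{1,\sqrt{\Gamma_1}\}$ up to a factor $O(\sqrt{\log N})$, at every sample size.

The next result shows that the factors $V$ and $K$ in Theorem 5.1 are necessary in the worst case.

**Theorem 5.4 (Item-wise coverage alone).** Let $N\ge2K+1$, $V\ge2V_0$ and $n\ge4n_{\min}$. There are a log of length $n$ and a family of instances obeying the bound $V$, in which every item of $S^\star$ is displayed at least $n_{\min}$ times, such that every algorithm has worst-case expected suboptimality at least
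$$c\min\Bigg\{1,\ \sqrt{V\Big(\frac K{n_{\min}}+\varepsilon\min\Big\{\frac n{n_{\min}},K\Big\}\Big)}\Bigg\}.$$

*Proof.* See Appendix C.3. ∎

By (4), Theorem 5.1 matches this up to a logarithm in the sampling term. In particular, a shift of $\varepsilon=1/K$ can cause constant loss under arbitrarily good item-wise coverage.

We now require all logged customers to come from one *mixed logit population*, meaning a fixed mixture of MNL models.

**Theorem 5.5 (Stable rational customers).** Fix any log and any assortment $S$ with $C\log^2(4n)\le\tau(S)<\infty$. There are a revenue vector, two mixed logit populations $P^\pm$, and nominal models $v^\pm$ such that:

1. $D_{\rm KL}(P^\pm(\cdot|A)\|\mathbb P_{v^\pm}(\cdot|A))\le\varepsilon$ for **every** $A\subseteq[N]$.
2. Each nominal model has $1+v^\pm([N])\le V_0$ and an optimum $S^\star\subseteq S$.
3. With $Q_k=P^\pm(\cdot|S_k)$, every algorithm has, with probability at least $3/8$ on one of the two instances,
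$$\mathrm{SubOpt}(\widehat S)\ge c\min\Big\{1,\ \frac{\sqrt{\varepsilon\tau(S)}}{\log(4n)}\Big\}.$$

For $\rho=0$, the same bound holds when revenue is measured under $P^\pm$ itself.

*Proof.* See Appendix C.4. ∎

### 5.3 A Computational Lower Bound

We use the following average-case assumption.

**Conjecture 5.6 (Planted dense subhypergraph).** Fix an integer $s\ge8$. Let $N=K^3$, $q=N^{4-s}$ and $p=K^{3-s}$. In the *null* model, each $s$-subset of $[N]$ is an edge independently with probability $q$. In the *planted* model, a uniformly random $K$-set $U$ is drawn, and its $s$-subsets have probability $p$ instead. Every randomized polynomial-time test accepts the two models with probabilities that differ by $o(1)$ as $K\to\infty$.

The planted part has $\Theta(K^3)$ edges on $K$ vertices, while the host has $\Theta(N^4)$ edges on $N$ vertices. Hardness when the planted exponent is the smaller one is the prediction of the dense-versus-random conjecture (Chlamtáč et al., 2017). Dhawan et al. (2023) prove that low-degree polynomial tests fail in this regime, for a planted set of random size.

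**Theorem 5.7 (Statistical–computational gap).** Assume Conjecture 5.6 and fix any $\beta>0$. Consider instances with unit revenues, $\rho=0$, $V=2$ and $\Gamma_\Lambda(S^\star)\le\beta$, where $\Lambda=\log(12KN^K)$. No randomized polynomial-time algorithm achieves $\mathrm{SubOpt}\le1/20$ with probability $2/3$ on all such instances.

*Proof.* See Appendix D. ∎

On the same instances, Algorithm 1 has loss at most $46\sqrt\beta$ with probability $2/3$.

### 5.4 Overview of Techniques

**Covering and packing.** The items in one display share a single budget $\varepsilon$. In square-root coordinates, a record of weight $\lambda_k$ therefore contributes squared bias at most $\lambda_k\varepsilon$, however many relevant items it contains. This leads to a covering program. Its dual assigns masses to items so that the records contain little mass. Rescaling attractions along these masses changes the revenue of the whole assortment while staying almost invisible in the log.

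**Hiding the change inside one population.** For Theorem 5.5 we add a few customers with unusually strong demand, chosen so that the two populations agree in $O(\log n)$ moments. On logged assortments, choice probabilities are nearly polynomial in the strength of demand, so the two logs are indistinguishable. Bernstein's inequality shows that the added customers are rare enough to keep each population close to MNL.

**Why repetition helps computation.** With repeated displays, each $Q_k$ can be checked against a candidate model, and fitting is a convex problem. With one customer per display, the informative records must first be located. They can form a hidden dense subhypergraph.

## 6 Conclusions

Once past customers may deviate from the nominal model, the data requirement changes from displaying each optimal item often to covering the optimal assortment with few displays. The fractional cover number determines the large-sample loss on every log. Repeating displays makes that loss attainable in polynomial time.

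Some questions remain open. With a capacity constraint and few repetitions, our bounds for an individual log differ by $\Gamma_1$ versus $\Gamma_K$. The dependence on $V$ is shown to be tight only in the worst case. We do not know whether the logarithm in Theorem 5.5 is needed, and we have not treated displays that react to earlier choices.

## Appendix A. Proofs for Planning with Known Nominal Model

### A.1 Proof of Proposition 3.1

**Step 1: a linear relaxation.** Discard the items with $a_i\le0$ and the sets with $c_j>2\beta$. In a cover of cost at most $\beta$, the discarded sets have total weight at most $1/2$. Doubling the remaining weights therefore gives a cover of cost at most $2\beta$.

Let $(x,\lambda)$ maximize $a\cdot x$ subject to
$$0\le x_i\le1,\qquad\sum_ix_i\le K,\qquad x_i\le\sum_{j:\,i\in A_j}\lambda_j,\qquad\lambda\ge0,\qquad\sum_jc_j\lambda_j\le2\beta .$$
Then $a\cdot x\ge a(S)$ for every assortment with $\tau_c(S)\le\beta$. Call item $i$ *heavy* if $x_i\ge1/2$, and *light* otherwise. The vector $2\lambda$ covers all heavy items at cost at most $4\beta$.

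**Step 2: rounding with a price on capacity.** For a price $t\ge0$, define
$$\Phi(z)=\sum_{i\text{ light}}(a_i-t)_+\Big(1-\prod_{j:\,i\in A_j}(1-z_j)\Big).$$
Start from $z_j=\min\{1,2\lambda_j\}$, which has cost $\sum_jc_jz_j\le4\beta$. For a light item the product is at most $e^{-2x_i}\le1-x_i$. Hence $\Phi(z)\ge\sum_{i\text{ light}}x_i(a_i-t)_+$.

The function $\Phi$ is multilinear with nonpositive mixed second derivatives. It is therefore convex along each cost-preserving direction $\mathbf e_j/c_j-\mathbf e_l/c_l$. While two coordinates are fractional, move in their direction to the better endpoint in the unit cube. Each move makes another coordinate integral without decreasing $\Phi$. Finally, round up the last fractional coordinate, if there is one. This selects sets of total cost at most $6\beta$.

Let $T_t$ consist of the items with $a_i>t$ that are heavy or lie in a selected set. Then $\sum_{i\in T_t}(a_i-t)\ge\sum_ix_i(a_i-t)_+\ge a\cdot x-Kt$. Equivalently,
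$$a(T_t)+(K-|T_t|)\,t\ge a\cdot x. \tag{5}$$

**Step 3: restoring the capacity.** If $|T_0|\le K$, return $T_0$. Otherwise, note that $T_t$ is empty at $t=\max_ia_i$. Bisection thus finds $t_1<t_2\le t_1+\iota/K$ with $|T_{t_1}|>K\ge|T_{t_2}|$. This does not require $|T_t|$ to be monotone.

Choose $p\in[0,1]$ with $p|T_{t_1}|+(1-p)|T_{t_2}|=K$. Averaging (5) gives
$$p\,a(T_{t_1})+(1-p)\,a(T_{t_2})\ge a\cdot x-(1-p)(K-|T_{t_2}|)(t_2-t_1)\ge a\cdot x-\iota .$$
The corresponding average of indicator vectors has entries in $[0,1]$ summing to $K$. So the set $S'$ of the $K$ most valuable items of $T_{t_1}\cup T_{t_2}$ has $a(S')\ge a\cdot x-\iota$. It is covered at cost at most $4\beta+6\beta+6\beta$. ∎

### A.2 Proof of Proposition 3.2

Let $B=3+K\max_iv_i$. Fix an assortment $S$ with $\tau_c(S)\le\beta$ and write $R=R_\rho(S;v)$. Robust revenues are nonnegative, so we may assume $R>4\alpha$.

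Let $\bar r$ be the nominal expected revenue of $S$. Jensen's inequality gives $H(S,\eta)\le\bar r-\eta\rho$. Hoeffding's lemma gives $H(S,1/\alpha)\ge\bar r-\alpha/8-\rho/\alpha$. So restricting (1) to $\eta\le1/\alpha$ loses at most $\alpha$.

The function $H(S,\cdot)$ is concave, tends to $0$ as $\eta\to0$, and is at most $\eta\log B$. Its slope is therefore at most $\log B$. Rounding $\eta$ down to a multiple of $\alpha/\log B$ loses at most another $\alpha$. Consequently there are a positive grid point $\eta$ and a multiple $\theta\in[0,1]$ of $\alpha$ with
$$R-3\alpha\le\theta\le H(S,\eta).$$
At this pair, the number $b$ in (2) is at least the no-purchase probability of $S$, so $b\ge1/B$.

For every pair on the grid, apply Proposition 3.1 with $a_i=v_i(b-e^{-r_i/\eta})$ and $\iota=\alpha^2/B$. At the pair above, (2) shows that the output $S'$ has $a(S')\ge1-b-\iota$. Rearranging,
$$\mathbb E_{\mathbb P_v(\cdot|S')}[e^{-r_i/\eta}]\le b+\iota\le b(1+\alpha^2).$$
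Hence $H(S',\eta)\ge\theta-\eta\alpha^2\ge R-4\alpha$. Return the output with the largest value of $H$ at its own $\eta$. The grid has $O(\alpha^{-3}\log B)$ points. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 5.1

**Step 1: concentration.** Fix $S\in\mathcal F$ with finite index $\Gamma=\Gamma_\Lambda(S)$, and let $\lambda$ be its cover. For $i\in S$ and $T\subseteq S$, define
$$d_i=\sum_{k:\,i\in S_k}\frac{\lambda_k}{1+v(S_k)},\qquad\underline d=\min_{i\in S}d_i\ge\frac1V,\qquad Z_T=\sum_{i\in T}\frac{X_i}{d_i}.$$
Under the nominal model, $Y_i$ has mean $d_i$ and $Z_T$ has mean $v(T)$.

Apply Lemma E.1 to $Y_i$. Apply it also to $\underline d\,Z_T$, using $\phi_k(i)=\underline d/d_i$ for $i\in T$ and $\phi_k(i)=0$ otherwise. Since $\sqrt{\Lambda\|\lambda\|_\infty}+\sqrt{\varepsilon\|\lambda\|_1}\le\sqrt{2\Gamma}$, we obtain
$$\big|\sqrt{Y_i}-\sqrt{d_i}\big|\le\sqrt{2\Gamma},\qquad\big|\sqrt{Z_T}-\sqrt{v(T)}\big|\le\sqrt{2\Gamma/\underline d}. \tag{6}$$
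We need (6) for every $i\in S$ and every nonempty level set $T=\{i\in S:r_i\le x\}$. These are at most $2K$ statistics for each $S$. All the bounds hold simultaneously with probability at least $1-4K|\mathcal F|e^{-\Lambda}=1-\delta$. We work on this event.

**Step 2: the penalty is valid.** Suppose $\underline Y=\min_{i\in S}Y_i>0$, and set $\sigma=\sqrt{2\Gamma/\underline Y}$. We claim that
$$|R_\rho(S;\widehat v^S)-R_\rho(S;v)|\le10\sigma\le15\sqrt{\Gamma/\underline Y}. \tag{7}$$
This is trivial if $\sigma>1/10$. Otherwise, (6) gives $|\sqrt{d_i/Y_i}-1|\le\sigma$ and $\sqrt{\underline d}\ge(1-\sigma)\sqrt{\underline Y}$. The first bound places $\sqrt{\widehat v^S(T)}$ between $(1-\sigma)\sqrt{Z_T}$ and $(1+\sigma)\sqrt{Z_T}$. Therefore, for every level set $T$,
$$\Big|\sqrt{\widehat v^S(T)}-\sqrt{v(T)}\Big|\le\frac{1+\sigma}{1-\sigma}\,\sigma+\sigma\sqrt{v(T)}\le\frac{11}9\,\sigma\big(1+\sqrt{v(T)}\big).$$
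Lemma E.2 now gives (7).

**Step 3: pessimism.** We may assume $\sqrt{V\Gamma}\le1/32$, since otherwise the theorem is trivial for $S$. By (6),
$$\sqrt{\underline Y}\ge V^{-1/2}-\sqrt{2\Gamma}\ge0.95\,V^{-1/2}.$$
Applying (7) to both $\widehat S$ and $S$,
$$R_\rho(\widehat S;v)\ge\mathrm{LCB}(\widehat S)\ge\mathrm{LCB}(S)\ge R_\rho(S;v)-30\sqrt{\Gamma/\underline Y}\ge R_\rho(S;v)-32\sqrt{V\Gamma}.\qquad∎$$

### B.2 Proof of Theorem 5.2

**Step 1: the fit exists and can be computed.** Let $\bar Q_j$ be the average of $Q_k$ over the displays of $A_j$. Apply the first part of Lemma E.1 to each choice count. With probability at least $1-\delta$, we have $h^2(\widehat P_j,\bar Q_j)\le(K+1)\ell/m_j$ for all $j$. By convexity and $h^2\le D_{\rm KL}$, we also have $h^2(\bar Q_j,\mathbb P_v(\cdot|A_j))\le\varepsilon$. Hence
$$h\big(\widehat P_j,\mathbb P_v(\cdot|A_j)\big)\le\sqrt{2c_j}\qquad\text{for all }j. \tag{8}$$

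The $j$th Hellinger constraint in Algorithm 2 is vacuous if $c_j\ge1/2$. Otherwise, for a vector $u$ with $u_0=1$, it is equivalent to
$$\Big(\sum_{i\in(A_j)_+}\sqrt{\widehat P_j(i)\,u_i}\Big)^2-(1-2c_j)^2\big(1+u(A_j)\big)\ge0 .$$
The left side is concave in $u$. By (8), its value at $v$ is at least $(1-c_j)^2-(1-2c_j)^2\ge c_j/2\ge1/(2n)$.

It thus suffices to maximize the minimum of these concave functions to accuracy $1/(2n)$ over the polytope $\{u\ge0:1+u(A_j)\le V\text{ for all }j\}$. Items never displayed are assigned attraction zero. This takes polynomial time.

**Step 2: one model is accurate on every well-covered assortment.** Set
$$\kappa_j=\sqrt{\frac{1+\widehat v(A_j)}{1+v(A_j)}},\qquad\xi_{ji}=\sqrt{\widehat v_i}-\kappa_j\sqrt{v_i}.$$
By (8) and the triangle inequality,
$$(1-\kappa_j)^2+\sum_{i\in A_j}\xi_{ji}^2=\big(1+\widehat v(A_j)\big)\,h^2\big(\mathbb P_{\widehat v}(\cdot|A_j),\mathbb P_v(\cdot|A_j)\big)\le12Vc_j .$$

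Let $\lambda$ attain $\tau_c(S)$. For $i\in S$, average the identity $\sqrt{\widehat v_i}-\sqrt{v_i}=\xi_{ji}+(\kappa_j-1)\sqrt{v_i}$ over the sets containing $i$, with weights proportional to $\lambda_j$. Each normalized weight is at most $\lambda_j$, because $\lambda$ is a cover. Jensen's inequality gives
$$\sqrt{\widehat v_i}-\sqrt{v_i}=\xi_i+\zeta_i\sqrt{v_i},\qquad\sum_{i\in S}\xi_i^2\le12V\tau_c(S),\qquad\zeta_i^2\le12V\tau_c(S).$$
By the Euclidean triangle inequality, the hypothesis of Lemma E.2 holds with $\sigma=\sqrt{12V\tau_c(S)}$. Thus
$$|R_\rho(S;\widehat v)-R_\rho(S;v)|\le25\sqrt{V\tau_c(S)}\qquad\text{for every }S. \tag{9}$$

**Step 3: selection.** We may assume that $S$ is nonempty and $\tau_c(S)\le1$. Since $\tau_c(S)\ge1/n$, some budget $\beta$ lies in $[\tau_c(S),2\tau_c(S)]$. Its candidate $S'$ has $\tau_c(S')\le32\tau_c(S)$ and $R_\rho(S';\widehat v)\ge R_\rho(S;\widehat v)-2/\sqrt n$. Use (9) for $\widehat S$, then the selection rule, then (9) for $S$:
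$$R_\rho(S;v)-R_\rho(\widehat S;v)\le\big(25\sqrt{32}+2+25\big)\sqrt{V\tau_c(S)}\le170\sqrt{V\tau_c(S)}.$$
Under the repetition condition, $c_j\le2\varepsilon$ for all $j$, so $\tau_c\le2\varepsilon\tau$. ∎

## Appendix C. Proofs of the Minimax Lower Bounds

### C.1 A Decision That Requires Knowing the Total Attraction

Let $S=S_0\cup\{j\}$ with $j\notin S_0$. The items of $S_0$ have revenue $1$ and total attraction $w$. Item $j$ has revenue $r$ and attraction $1$. All other items have revenue $0$.

**Lemma C.1.** There are absolute constants $\bar w\ge4$ and $c_0>0$ with the following property. For all $\rho\in[0,1]$ and $\gamma\in(0,1]$, there are $r\in(0,1)$ and $3\le w_-<w_+\le\bar w$, with $w_+-w_-\le\gamma$, such that:

- At $w=w_+$, the set $S_0$ is optimal, and every assortment containing $j$ loses at least $c_0\gamma$.
- At $w=w_-$, the set $S$ is optimal, and every assortment without $j$ loses at least $c_0\gamma$.

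*Proof.* By (1), robust revenue is monotone under stochastic dominance of the revenue distribution. Adding an item of revenue $1$, or removing one of revenue $0$, therefore cannot hurt. So it suffices to compare $f(w)=R_\rho(S_0;v)$ with $g_r(w)=R_\rho(S;v)$.

The value $f(w)$ is the smallest $q$ with $D_{\rm KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(w/(1+w)))\le\rho$. For $w\ge3$ and $\rho\le1$, it is positive, jointly continuous in $(w,\rho)$, and strictly increasing in $w$. It tends to $1$ as $w\to\infty$, uniformly in $\rho\in[0,1]$. Put $\Delta(w)=f(w+1)-f(w)>0$.

As an infimum of affine functions with slopes in $[0,1]$, the value $g_r(w)$ is concave and $1$-Lipschitz in $r$. Also $g_1(w)=f(w+1)$. Mixing the worst-case distribution for $S_0$ with a point mass at $j$ shows that
$$g_r(w)\le(1-p)f(w)+pr,\qquad p=1/(2+w).$$
Hence there is a tie price $t(w)$ with $g_{t(w)}(w)=f(w)$, and it satisfies $f(w)\le t(w)\le1-\Delta(w)$. By concavity, $g_r(w)-f(w)$ has the sign of $r-t(w)$, and
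$$|g_r(w)-f(w)|\ge|r-t(w)|\,\Delta(w). \tag{10}$$

By compactness, $\Delta(3)\ge2c_1$ for some $c_1>0$ and all $\rho\in[0,1]$. Choose $\bar w\ge4$ with $f(\bar w)\ge1-c_1$ for all such $\rho$. Then $t(\bar w)-t(3)\ge c_1$. By compactness again, $\Delta\ge c_2>0$ on $[3,\bar w]$, uniformly in $\rho$.

Cut $[3,\bar w]$ into at most $\bar w/\gamma$ intervals of length at most $\gamma$. On one of them, say $[w_-,w_+]$, the tie price increases by at least $c_1\gamma/\bar w$. Take $r=(t(w_-)+t(w_+))/2$ and apply (10). This gives the claim with $c_0=c_1c_2/(2\bar w)$. ∎

Set $V_0=\bar w+2$. Suppose the data distributions at $w_-$ and $w_+$ are within total variation $1/4$. Then every algorithm decides wrongly about $j$ with probability at least $3/8$ under one of them, and loses at least $c_0\gamma$ when it does.

### C.2 Proof of Theorem 5.3

We prove a slightly stronger statement, which Appendix C.3 uses. Give the items outside $S$ any fixed attractions such that $1+v(S_k\setminus S)\ge W$ for all $k$. We show a loss of at least $c\min\{1,\sqrt{W\Gamma_1(S)}\}$. The theorem is the case of zero outside attractions and $W=1$.

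**Step 1: construction.** Linear programming duality gives
$$\Gamma_1(S)=\max\Big\{y(S):\ y\ge0\text{ supported on }S,\ \ \sum_k\big(y(S_k)-\varepsilon\big)_+\le1\Big\}.$$
Take an optimal $y$. If the value is infinite, take a feasible $y$ with $y(S)\ge18$ instead. Let $j$ minimize $y_j$ over $S$. Set $S_0=S\setminus\{j\}$ and $Y=y(S_0)\ge y(S)/2$.

Define $v^w$ by $v^w_i=wy_i/Y$ on $S_0$ and $v^w_j=1$, keeping the outside attractions fixed. Write $P_w=\mathbb P_{v^w}$. Apply Lemma C.1 with $\gamma=\min\{1,\sqrt{WY}/3\}$. By Lemma E.3,
$$D_{\rm KL}\big(P_{w_-}(\cdot|S_k)\,\|\,P_{w_+}(\cdot|S_k)\big)\le\frac{\gamma^2\,y(S_k)}{3WY}\le\frac{y(S_k)}{27}. \tag{11}$$

The first instance has nominal model $v^{w_-}$ and no shift. The second has nominal model $v^{w_+}$. Its customers follow $P_{w_-}$ on records with $y(S_k)\le2\varepsilon$, and $P_{w_+}$ on all other records. By (11), both instances satisfy (3).

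**Step 2: indistinguishability.** The instances differ only on records with $y(S_k)>2\varepsilon$. On those records $y(S_k)\le2(y(S_k)-\varepsilon)$, so the masses $y(S_k)$ sum to at most $2$. By (11), the divergence between the two logs is at most $2/27$. Pinsker's inequality bounds their total variation distance by $1/4$. The loss is therefore at least $c_0\gamma\ge c\min\{1,\sqrt{W\Gamma_1(S)}\}$ with probability at least $3/8$ on one instance. ∎

### C.3 Proof of Theorem 5.4

It suffices to prove each of the two terms separately and use the construction for the larger one. In both constructions, every record contains a distractor with revenue $0$ and attraction $V/2$. Unused records display the distractor alone.

**The shift term.** Let $S$ have $s=\min\{\lfloor n/n_{\min}\rfloor,K\}\ge2$ items. Display each of them $n_{\min}$ times, accompanied only by the distractor. Then $\Gamma_1(S)\ge\varepsilon\tau(S)=\varepsilon s$. Appendix C.2 with $W=V/2$ gives a loss of order $\min\{1,\sqrt{V\varepsilon s}\}$. These instances obey the bound $V$ because $V_0+V/2\le V$.

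**The sampling term.** This part uses no shift, and adapts the distractor construction of Han et al. (2025). Take $K$ pairs of items with revenue $1$. In each pair, one item chosen uniformly and independently has attraction $(4+\gamma)/K$, and the other has $(4-\gamma)/K$. Here
$$\gamma=\min\Big\{1,\ \tfrac14\sqrt{KV/n_{\min}}\Big\}.$$
Split the $2K$ items into at most four groups of size at most $K-1$. Display each group, with the distractor, $n_{\min}$ times. Every record has $1+v(S_k)\le6+V/2\le V$.

By Lemma E.3, exchanging the two attractions in one pair changes the law of the log by a divergence of at most $16n_{\min}\gamma^2/(3KV)\le1/3$. The total variation distance is thus below $1/2$. So in each pair, the probability of selecting the better item exceeds that of selecting the worse item by at most $1/2$.

Let $w$ be the total attraction of the revenue-$1$ items in $\widehat S$. It follows that $\mathbb Ew\le4+\gamma/2$, while $w\le4+\gamma$ always. With $f$ as in Lemma C.1, the loss is at least $f(4+\gamma)-f(w)$.

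By joint convexity of the KL divergence, $f$ is a convex function of $w/(1+w)$, and it vanishes at zero. Therefore
$$f(4+\gamma)-f(w)\ge f(4)\Big(\frac{4+\gamma}{5+\gamma}-\frac w{1+w}\Big)\ge\frac{f(4)}{36}(4+\gamma-w).$$
Since $f(4)$ is bounded away from zero for $\rho\le1$, the expected loss is at least $c\gamma$. ∎

### C.4 Proof of Theorem 5.5

By duality, there is $y\ge0$ supported on $S$ with $y(S)=\tau(S)$ and $y(S_k)\le1$ for all $k$. Define $j$, $S_0$, $Y$, $v^w$ and $P_w$ from $y$ as in Appendix C.2, with zero attractions outside $S$. Set
$$T=Y/2\ge\tau(S)/4,\qquad L=\lceil\log_2(4n)\rceil .$$
Taking the constant $C$ large ensures $T\ge\max\{36L^2,2\bar w\}$. We may assume $\varepsilon>0$. Apply Lemma C.1 with
$$\gamma=\min\Big\{1,\ \frac1{9L}\sqrt{\frac{\varepsilon T}{1+\bar w}}\Big\},$$
and put $\kappa=9\gamma L/\sqrt T$ and $v^\pm=v^{w_\pm}$.

**Step 1: a polynomial inequality.** Let $p$ be a polynomial of degree at most $L$ with $|p(w)|\le\sqrt{1+w}$ on $[0,T]$. We claim that
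$$|p(w_+)-p(w_-)|\le\kappa. \tag{12}$$

The polynomial $q(s)=(p(s^2)-p(0))/s$ is odd and has degree less than $2L$. Let $\|q\|$ be its supremum norm on $[-\sqrt T,\sqrt T]$. For $1\le|s|\le\sqrt T$, the bound on $p$ gives $|q(s)|\le3$. Bernstein's inequality gives
$$|q'(s)|\le\frac{2L\|q\|}{\sqrt{T-s^2}}\le\frac{3L\|q\|}{\sqrt T}\qquad\text{for }s^2\le T/2 .$$
Since $q(0)=0$ and $T\ge36L^2$, it follows that $|q|\le\|q\|/2$ on $[-1,1]$. Hence $\|q\|\le3$.

Now $p'(s^2)=\frac12\big(q(s)/s+q'(s)\big)$. By the mean value theorem, both terms in parentheses are at most $9L/\sqrt T$ in absolute value for $s^2\le T/2$. So $|p'|\le9L/\sqrt T$ on $[0,T/2]$, which proves (12).

**Step 2: two populations with matching moments.** Apply the Hahn–Banach and Riesz representation theorems to the subspace of $C[0,T]$ formed by the functions $p(w)/\sqrt{1+w}$. By (12), there is a signed measure $\nu=\nu^+-\nu^-$ with
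$$\int\sqrt{1+w}\;d|\nu|\le\kappa,\qquad\int p\,d\nu=p(w_+)-p(w_-)\quad\text{whenever }\deg p\le L .$$
Taking $p=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $m\le\kappa/2$. The probability measures
$$\mu_+=\frac{\delta_{w_+}+\nu^-}{1+m},\qquad\mu_-=\frac{\delta_{w_-}+\nu^+}{1+m}$$
therefore share their first $L$ moments. Define $P^\pm=\int P_w\,d\mu_\pm(w)$.

**Step 3: closeness to MNL.** On any assortment, the likelihood ratio of $P_w$ to $P_{w_\pm}$ is at most $\max\{w/w_\pm,1+w_\pm\}$. So $\chi^2(P_w\|P_{w_\pm})\le(1+\bar w)(1+w)$. For a fixed reference distribution, $\sqrt{\chi^2}$ is a norm of the difference. Minkowski's inequality gives, on every assortment,
$$D_{\rm KL}(P^\pm\|P_{w_\pm})\le\chi^2(P^\pm\|P_{w_\pm})\le(1+\bar w)\kappa^2\le\varepsilon .$$

**Step 4: indistinguishability.** On a logged assortment, each probability $P_w(i|S_k)$ is an affine function of $w$ divided by $b+aw$, where $b\in\{1,2\}$ and $0\le a\le1/Y$. Multiplying it by $1-(-aw/b)^L$ gives a polynomial of degree at most $L$. Since $aw/b\le1/2$ on $[0,T]$, this changes the probability vector by at most $2^{-L}$ in $\ell_1$.

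The polynomials have equal integrals under $\mu_+$ and $\mu_-$. Hence $P^+(\cdot|S_k)$ and $P^-(\cdot|S_k)$ are within total variation $2^{-L}$. The two logs are within $n2^{-L}\le1/4$, and Lemma C.1 gives the loss $c_0\gamma$.

Finally, expected revenues under $P^\pm$ and $P_{w_\pm}$ differ by at most $m\le\kappa/2$ on every assortment. For $\rho=0$, the loss under $P^\pm$ is therefore at least $c_0\gamma-\kappa$. This is at least $c_0\gamma/2$ when $C$ is large. ∎

## Appendix D. Proof of the Computational Lower Bound

Suppose such an algorithm exists. Fix an integer $s\ge\max\{8,3/\beta\}$. We construct a test that contradicts Conjecture 5.6. All limits are taken as $K\to\infty$.

**Step 1: the reduction.** Given a hypergraph $G$, draw an independent null hypergraph $G'$. Create one record for each edge $A$ of $G\cup G'$, in lexicographic order.

- If $A\in G$, draw the choice from the MNL model with all attractions equal to $1/K$.
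- Otherwise, record no purchase.

Run the algorithm with unit revenues, capacity $K$ and $\varepsilon=2/K$, stopping it at its polynomial time bound. Accept if it returns an assortment that contains at least $2K$ edges of $G$.

**Step 2: the null model.** We have $K^sq=N^{4-2s/3}\le1/N$. The probability that some $K$-set contains $2K$ edges is therefore at most $N^K(K^sq)^{2K}\le N^{-K}$. So the test accepts with probability $o(1)$.

**Step 3: the planted model gives a valid instance.** Condition on $U$ and on $G\cup G'$. The events $\{A\in G\}$ are then independent. Their probabilities are
$$\pi_A=\frac p{p+q-pq}=1-o(1)\ \text{ if }A\subseteq U,\qquad\pi_A=\frac1{2-q}=\frac12+o(1)\ \text{ otherwise}.$$
So the choices are independent. The choice on $A$ has the MNL law in which every item has attraction $u_A=\pi_A/(K+s(1-\pi_A))$.

Take the nominal attractions to be $1/K$ on $U$ and $1/(2K)$ elsewhere. Then $S^\star=U$, and $V=2$ is a valid bound. By Lemma E.3, the divergence in (3) is $o(1/K)$ for $A\subseteq U$. For every other record it is at most $(|A\cap U|/4+o(1))/K$.

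The expected number of logged sets $A\not\subseteq U$ with $|A\cap U|\ge7$ is at most $2qK^7N^{s-7}=2K^{-2}$. Thus (3) holds with probability $1-o(1)$.

Let $D=p\binom{K-1}{s-1}=\Theta(K^2)$. By Chernoff bounds, with probability $1-o(1)$ every item of $U$ lies in $(1+o(1))D$ logged subsets of $U$. There are then $(1+o(1))KD/s$ such subsets. Giving each of them weight $(1+o(1))/D$ covers $U$, so
$$\Gamma_\Lambda(U)\le(1+o(1))\Big(\frac\Lambda D+\frac{\varepsilon K}s\Big)\le\frac3s\le\beta .$$
Both of these high-probability events depend only on $U$ and $G\cup G'$. Hence the algorithm's guarantee applies, and it has loss at most $1/20$ with probability at least $2/3-o(1)$.

**Step 4: the test accepts.** The optimal revenue is $1/2$. A loss of at most $1/20$ forces $v(\widehat S)\ge9/11$. Since $v(\widehat S)\le\frac12+|\widehat S\cap U|/(2K)$, we get $|\widehat S\cap U|\ge K/2$.

Each subset of $U$ of size at least $K/2$ contains $\Omega(K^3)$ edges of $G$ in expectation. By a Chernoff bound and a union bound over $2^K$ subsets, with probability $1-o(1)$ all of them contain at least $2K$ edges. So the test accepts the planted model with probability at least $2/3-o(1)$, a contradiction. ∎

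## Appendix E. Technical Lemmas

**Lemma E.1 (Weighted counts).** Let $\lambda\in[0,\infty)^n$ and the functions $\phi_k:(S_k)_+\to[0,1]$ be deterministic. Put $Z=\sum_k\lambda_k\phi_k(i_k)$, and let $z$ be its mean under the nominal model. Then:

1. $|\sqrt Z-\sqrt{\mathbb EZ}|\le\sqrt{\Lambda\|\lambda\|_\infty}$ with probability at least $1-2e^{-\Lambda}$.
2. $|\sqrt{\mathbb EZ}-\sqrt z|\le\sqrt{\varepsilon\|\lambda\|_1}$.

*Proof.* The inequality $\log x\le x-1$, applied at $x=\sqrt{\mu/a}$, gives
$$a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2. \tag{13}$$
For a sum of independent $[0,1]$-valued variables with mean $\mu$, the left side is the Chernoff exponent for a deviation to level $a$, in either direction. Applying this to $Z/\|\lambda\|_\infty$ proves the first part.

Summing (13) over outcomes also gives $h^2\le D_{\rm KL}$. Consider the two vectors indexed by $(k,i)$ with entries $\sqrt{\lambda_k\phi_k(i)Q_k(i)}$ and $\sqrt{\lambda_k\phi_k(i)\mathbb P_v(i|S_k)}$. Their norms are $\sqrt{\mathbb EZ}$ and $\sqrt z$. Their squared distance is at most $\sum_k\lambda_kh^2(Q_k,\mathbb P_v(\cdot|S_k))\le\varepsilon\|\lambda\|_1$. The triangle inequality proves the second part. ∎

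**Lemma E.2 (Stability of the robust revenue).** Suppose that
$$\big|\sqrt{u(T_x)}-\sqrt{v(T_x)}\big|\le\sigma\big(1+\sqrt{v(T_x)}\big)$$
for every level set $T_x=\{i\in S:r_i\le x\}$ with $x\in[0,1]$. Then $|R_\rho(S;u)-R_\rho(S;v)|\le7\sigma$ for all $\rho\ge0$.

*Proof.* We may assume $\sigma\le1/7$. The map $t\mapsto\sqrt{1+t^2}$ is $1$-Lipschitz, and $1+t\le\sqrt{2(1+t^2)}$. Hence
$$\Big|\log\frac{1+u(T_x)}{1+v(T_x)}\Big|\le-2\log(1-\sqrt2\,\sigma)\le3.5\,\sigma .$$
The distribution function of the revenue is $F_v(x)=(1+v(T_x))/(1+v(T_1))$. So $F_u$ and $F_v$ agree pointwise within a factor $e^{7\sigma}$.

Fix $\eta>0$ and put $a=e^{-1/\eta}$. Then
$$\mathbb E_{\mathbb P_v(\cdot|S)}[e^{-r_i/\eta}]=a+J_v,\qquad J_v=\frac1\eta\int_0^1F_v(x)e^{-x/\eta}\,dx\le1-a ,$$
and $|\log J_u-\log J_v|\le7\sigma$. For $J\le1-a$, the derivative of $\eta\log(a+J)$ with respect to $\log J$ is $\eta J/(a+J)\le\eta(1-a)\le1$. Thus the dual objectives in (1) differ by at most $7\sigma$ for every $\eta$, and so do their suprema. ∎

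**Lemma E.3 (Divergence between MNL models).** Suppose $u_i=0$ whenever $v_i=0$. Then, with the convention $0/0=0$,
$$D_{\rm KL}\big(\mathbb P_u(\cdot|A)\,\|\,\mathbb P_v(\cdot|A)\big)\le\frac1{1+u(A)}\sum_{i\in A}\frac{(u_i-v_i)^2}{v_i}.$$

*Proof.* The divergence equals
$$\frac1{1+u(A)}\sum_{i\in A}u_i\log\frac{u_i}{v_i}+\log\frac{1+v(A)}{1+u(A)}.$$
Apply $\log x\le x-1$ to each logarithm and collect terms. ∎
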